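# Existence of Solutions to Hybrid Systems with Polytopic Continuous-time Inputs: An Exact Test for Linear Flows and Undecidability with One Quadratic Triggering Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid system driven by an exogenous signal may be unable to flow or jump from a given state. The available trajectory-independent conditions that exclude this are only sufficient, and they constrain a whole neighborhood of the state. We ask whether an exact finite test is possible. We first consider linear flow maps, inputs with values in a polytope, and closed semialgebraic flow sets that may depend on the input. For this class, flow is possible for every measurable input if and only if a tangency condition of computable finite order holds at the state itself. Hence, for semialgebraic jump sets and rational data, the existence of nontrivial solutions for all measurable inputs is decidable, and the same holds for càdlàg inputs. We then establish two limits of this result. Among compact convex input sets, only polytopes always lead to a semialgebraic condition. Moreover, adding one state whose derivative is a quadratic form, as in dynamic event-triggered control, makes the problem undecidable, and in fact $\Sigma^0_2$-complete, in a fixed dimension and for both input classes.

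## 1. Introduction

In reset and event-triggered control, the decision to flow or jump is based on signals corrupted by noise, see, e.g., [13]. Before analyzing such a loop, one needs to know that it has a solution whatever the noise turns out to be. Heemels, Postoyan, Bernard, Scheres and Sanfelice [1] formulated this question for hybrid inclusions [2] with a continuous-time input fixed in advance. They reduced it to viability conditions, which require a short trajectory inside the flow set, and then sought tests that do not refer to trajectories.

The tests in [1, Section 5] are sufficient conditions, built on viability theory [3,4]. They impose a tangent cone condition on a neighborhood of the initial state. When a measurable input enters the flow set, they require the state to lie in its interior, uniformly in the input. The scarcity of results for a single initial state is pointed out in [1, Remark 5.1]; see also [5, Section 5] for systems without inputs. An exact pointwise test is known for analytic differential equations *without* inputs, where one inspects the first nonzero Lie derivative of each constraint [6]. For polynomial data, finitely many derivatives suffice [7]. This method does not apply to measurable inputs, which have no derivatives and may switch infinitely often in every initial interval.

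In this paper we look for an exact finite test at a given state, valid for all inputs. We obtain three results.

1. Suppose that the flow map is linear, the input set is a polytope, and the flow set is closed and semialgebraic. Then viability for all measurable inputs is equivalent to a tangency condition of computable order at the initial state (Theorem 4.3). No spectral, convexity or transversality assumption is made on the dynamics or the flow set. The states and design parameters for which viability holds form a computable semialgebraic set, for measurable and for càdlàg inputs (Corollary 4.4).
2. For every compact convex input set that is not a polytope, this semialgebraicity fails for some linear flow (Proposition 4.5).
3. Consider a bank of integrators with inputs in a cube, and one variable $\eta$ whose derivative is a quadratic form in the integrator states and the input. Let flow be allowed while $\eta\ge0$. Variables of this kind underlie dynamic event-triggering [12]. For this class, viability at the origin is undecidable in a fixed dimension. Neither viability nor its failure admits a complete system of finitely checkable certificates (Theorem 5.2).

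The first result contrasts with reachability over a prescribed horizon for linear systems with bounded inputs, where the general decidability results of [8] are conditional. Classical undecidability results for hybrid systems use arbitrarily many jumps [9]. The recent ones for polynomial vector fields concern stability over an infinite horizon [10,11]. The third result instead involves no jumps and an arbitrarily short time interval. Our proofs borrow ideas from Gabrielov [14,15], Richardson [22] and Adler [23], which we identify where they are used.

**Notation.** The Euclidean norm is $|\cdot|$, the vector of ones is $\mathbf 1$, and $a^-:=\max\{-a,0\}$. We set $\operatorname{dist}(x,\emptyset)=\infty$. A polytope is the convex hull of finitely many points. A set is semialgebraic if it is described by a Boolean combination of finitely many polynomial inequalities. For compact $U\subset\mathbb R^m$, $\mathcal L_U$ is the set of Lebesgue measurable functions $\mathbb R_{\ge0}\to U$. Its subset $\mathcal{PC}_U$ consists of the càdlàg inputs of [1]: right-continuous functions with left limits and finitely many discontinuities on bounded intervals.

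## 2. Solution concepts

### 2.1 Class of systems and preliminaries

We consider hybrid systems
$$
\begin{cases}\dot x=f(x,w) & (x,w)\in C,\\ x^+\in G(x,w) & (x,w)\in D,\end{cases}\tag{1}
$$
with $x\in\mathbb R^n$, $w\in W\subset\mathbb R^m$ and $C,D\subset\mathbb R^n\times W$. Let $z(\cdot\,;\xi,w)$ denote the solution of the unconstrained equation $\dot z=f(z,w)$ with $z(0)=\xi$.

**Standing Assumption.** The set $W$ is nonempty and compact, $C$ is closed, $G$ has nonempty values on $D$, and $f$ is polynomial. For each $\xi$ and $T$, the functions $z(\cdot\,;\xi,w)$, $w\in\mathcal L_W$, exist and are uniformly bounded on $[0,T]$.

The last requirement holds automatically in Sections 4 and 5. By Gronwall's inequality, for each $\xi$ there is $L_\xi$ such that, for all $t,t'\in[0,1]$ and $w,w'\in\mathcal L_W$,
$$
|z(t';\xi,w')-z(t;\xi,w)|\le L_\xi\Big(|t'-t|+\int_0^t|w'-w|\Big).\tag{2}
$$

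### 2.2 Definitions

We use hybrid arcs as in [2] and solutions as in [1]. A hybrid arc $\phi$ is an *ae-solution* for the input $w$ if the following two properties hold.

- On each flow interval, $\dot\phi(t,j)=f(\phi(t,j),w(t))$ and $(\phi(t,j),w(t))\in C$ for almost all $t$.
- At each jump, $(\phi(t,j),w(t))\in D$ and $\phi(t,j+1)\in G(\phi(t,j),w(t))$.

It is an *e-solution* if, in addition, membership in $C$ holds at every interior point of each flow interval. A solution is *nontrivial* if its domain has more than one point, *maximal* if it cannot be extended for the same input, and *complete* if its domain is unbounded.

For (1), the viability conditions of [1] read as follows.

- **VC-e$(\xi,w)$:** there is $\epsilon>0$ with $(z(t;\xi,w),w(t))\in C$ for all $t\in(0,\epsilon)$.
- **VC-ae$(\xi,w)$:** the same, for almost all $t\in(0,\epsilon)$.

Replacing $w$ by a set of inputs means that the condition holds for each of them, with $\epsilon$ depending on the input. For càdlàg inputs the two conditions coincide [1, Section 4], and we write VC.

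## 3. Existence and completeness of solutions

### 3.1 A uniform viability condition

We first show that $\epsilon$ can be chosen independently of the input, and that the input driving the flow can be separated from the one entering $C$. For nonempty compact $U\subset W$, consider the following condition.

- **UC$(\xi,U)$:** there is $\epsilon>0$ such that $(z(t;\xi,w),\omega)\in C$ for all $t\in[0,\epsilon]$, $w\in\mathcal L_U$ and $\omega\in U$.

**Proposition 3.1.** *Consider (1) and $\xi\in\mathbb R^n$.*

*(i)* **[measurable inputs]** *The conditions VC-e$(\xi,\mathcal L_W)$, VC-ae$(\xi,\mathcal L_W)$ and UC$(\xi,W)$ are equivalent.*

*(ii)* **[càdlàg inputs]** *Let $W$ be a polytope, $\omega\in W$, and $W_{\omega,\delta}:=\omega+\delta(W-\omega)$. Then VC$(\xi,w)$ holds for all $w\in\mathcal{PC}_W$ with $w(0)=\omega$ if and only if UC$(\xi,W_{\omega,\delta})$ holds for some $\delta\in(0,1]$.*

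*Proof.* Clearly UC implies VC-e, which implies VC-ae. The "if" part of (ii) holds because $W_{\omega,\delta}$ is a neighborhood of $\omega$ relative to the polytope $W$.

For the converses, suppose that UC$(\xi,U_k)$ fails for all $k\ge1$, where $U_k=W$ in case (i) and $U_k=W_{\omega,1/k}$ in case (ii). Put $b_1=1$. Given $b_k$, choose $t_k\in(0,b_k)$, $w_k\in\mathcal L_{U_k}$ and $\omega_k\in U_k$ with $(z(t_k;\xi,w_k),\omega_k)\notin C$. We can take $t_k>0$ because $C$ is closed. By (2), there is $\rho_k\in(0,b_k-t_k)$ such that
$$
(z(t;\xi,w),\omega_k)\notin C\quad\text{whenever } t\in[t_k,t_k+\rho_k]\text{ and }\int_0^{t_k}|w-w_k|\le2\rho_k .
$$
Choose $b_{k+1}\in(0,t_k/2)$ with $b_{k+1}\operatorname{diam}W\le\rho_k$.

On $(b_{k+1},b_k]$, define $w$ with values in $U_k$ so that $w=\omega_k$ on $[t_k,t_k+\rho_k]$ and $\int_{b_{k+1}}^{t_k}|w-w_k|\le\rho_k$. The flow constraint is then violated on all these intervals, which accumulate at $0$. Hence VC-ae$(\xi,w)$ fails.

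In case (ii), $U_k$ is convex and contains $\omega$, so each piece can be taken continuous, with value $\omega$ at both ends. Setting $w=\omega$ at $0$ and after time $1$ gives a continuous input. $\square$

We introduce the sets
$$
K:=\{x:\{x\}\times W\subset C\},\qquad R_t(\xi):=\{z(t;\xi,w):w\in\mathcal L_W\},
$$
and let $\mathcal V$ be the set of $\xi$ satisfying the conditions in (i). The set $K$ is closed, and $\xi\in\mathcal V$ if and only if $R_t(\xi)\subset K$ for all small $t\ge0$.

### 3.2 Properties of maximal solutions

The set $\mathcal V$ determines exactly where solutions can get stuck. Define the *blocking set*
$$
\mathcal B:=\{(x,\omega)\in\mathbb R^n\times W:\ x\notin\mathcal V,\ (x,\omega)\notin D\}.
$$
The next statement refines [1, Propositions 3.1 and 3.3] for (1). It holds for e-solutions and for ae-solutions.

**Proposition 3.2.** *(i) Let $\omega\in W$. A nontrivial solution from $\xi$ exists for every $w\in\mathcal L_W$ with $w(0)=\omega$ if and only if $(\xi,\omega)\notin\mathcal B$.*

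*(ii) Let $\Xi_0\subset\mathbb R^n$. All maximal solutions from $\Xi_0$, for all $w\in\mathcal L_W$, are complete if and only if no solution from $\Xi_0$, for any such $w$, has $(\phi(t,j),w(t))\in\mathcal B$ at a point of its domain.*

*Proof.* Let $\phi$ be a solution whose domain has a last point $(T,J)$, and put $x=\phi(T,J)$.

Suppose that $(x,w(T))\notin\mathcal B$. Then $\phi$ extends by a jump, or by flow using UC$(x,W)$. In the latter case the flow constraint also holds at $T$ itself, so e-solutions extend to e-solutions.

Suppose that $(x,w(T))\in\mathcal B$. Take $\bar w$ for which VC-ae$(x,\bar w)$ fails, and replace $w(t)$ by $\bar w(t-T)$ for $t>T$. Then $\phi$ is still a solution, and it cannot be extended.

Taking $(T,J)=(0,0)$ proves (i). For (ii), observe that a maximal solution with bounded domain has a last point, because there is no finite escape. Conversely, any solution can be truncated at a point where it meets $\mathcal B$. $\square$

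### 3.3 Example

Take $W=[-1,1]$, $\xi=(1,0,0,0)$ and
$$
\dot x_0=0,\quad \dot x_1=x_0,\quad\dot x_2=w,\quad\dot x_3=x_2,\qquad C=\{2x_3-x_1x_2\le(\gamma+w)x_1^2\}.
$$
Along the flow, $x_1=t$ and $2x_3-x_1x_2=\int_0^t(t-2s)w(s)\,ds$. If $w$ ranges over an interval of length $\Delta$, the maximum of this integral is $\Delta t^2/4$. Using Proposition 3.1, flow is therefore possible

- for all constant inputs if and only if $\gamma\ge1$;
- for all càdlàg inputs if and only if $\gamma>1$;
- for all measurable inputs if and only if $\gamma\ge3/2$.

For every $\gamma$ and $a>0$, no input allows flow from $(1,0,a,0)\in K$. Thus no condition that guarantees viability on a neighborhood of $\xi$ in $K$ can detect these thresholds.

## 4. Trajectory-independent viability conditions for linear flows

Throughout this section $f(x,w)=Ax+Bw$. Except in Section 4.4, $W=\operatorname{conv}\{\omega_1,\dots,\omega_v\}$.

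### 4.1 A tangency condition of order $q$

For an integer $q\ge1$, define the moment set
$$
M_q(W):=\Big\{(\mu_1,\dots,\mu_q):\ \mu_i=\int_0^1 i\,s^{i-1}u(s)\,ds\ \text{ for all } i,\ \text{ for some } u\in\mathcal L_W\Big\}.
$$
It depends only on $W$ and $q$, and Lemma 4.1 gives a finite description of it. With $\mu\in M_q(W)$ we associate the polynomial arc
$$
\pi_{\xi,\mu}(t):=\xi+\sum_{i=1}^q\frac{t^i}{i!}A^{i-1}(A\xi+B\mu_i).
$$
Our test is
$$
\mathrm{T}_q(\xi):\qquad \lim_{t\downarrow0}\ t^{-q}\sup_{\mu\in M_q(W)}\operatorname{dist}(\pi_{\xi,\mu}(t),K)=0 .
$$
For $q=1$, it says that all velocities $A\xi+B\omega$, $\omega\in W$, are tangent to $K$ at $\xi$.

Given $w$ and $t>0$, let $\mu$ be the moments of $u(s)=w(t-ts)$. Expanding the exponentials in the variation of constants formula gives $z(t;\xi,w)=\pi_{\xi,\mu}(t)+O(t^{q+1})$, uniformly in $w$. Every $\mu$ arises in this way, so
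$$
\mathrm T_q(\xi)\iff \sup_{x\in R_t(\xi)}\operatorname{dist}(x,K)=o(t^q).\tag{3}
$$
In particular, $\mathrm T_q(\xi)$ is necessary for $\xi\in\mathcal V$. For sufficiency, we must show that $R_t(\xi)$ cannot leave $K$ with an arbitrarily high order of contact.

### 4.2 Two lemmas

The first lemma is the classical bang-bang argument for linear systems [25].

**Lemma 4.1.** *Let $\Lambda:[0,t]\to\mathbb R^{k\times m}$ be continuous. Suppose that, for all $p\in\mathbb R^k$ and $\omega\in\mathbb R^m$, the function $p^\top\Lambda(\cdot)\omega$ vanishes identically or has fewer than $N_0$ zeros. Let $S$ be the set of integrals $\int_0^t\Lambda u$, where $u$ is piecewise constant with at most $N_0v^2$ pieces and values in $\{\omega_1,\dots,\omega_v\}$. Then $\{\int_0^t\Lambda u:u\in\mathcal L_W\}=\operatorname{conv}S$.*

*Proof.* The left-hand side is convex and contains the compact set $S$. Given $p$, consider those functions $p^\top\Lambda(\cdot)(\omega_i-\omega_j)$ that do not vanish identically. Their zeros cut $[0,t]$ into at most $N_0v^2$ intervals. On each interval, one $\omega_i$ maximizes $p^\top\Lambda(s)\omega$ over $W$. Thus every linear functional attains its maximum over the left-hand side on $S$. The claim follows by separation. $\square$

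With $\Lambda(s)=(is^{i-1}I)_{i\le q}$ and $N_0=q$, the lemma and Carathéodory's theorem give an explicit first-order formula for $M_q(W)$ over the reals, with $\omega_1,\dots,\omega_v$ as parameters.

The lemma also applies to $\Lambda(s)=e^{As}B$, with $N_0=n$, for all small $t$. Indeed, $y=p^\top\Lambda\omega$ satisfies the equation $y^{(n)}=\sum_{i<n}a_iy^{(i)}$ given by the Cayley–Hamilton theorem. If $y$ has $n$ zeros in $[0,t]$, Rolle's theorem yields $\max|y^{(i)}|\le t^{n-i}\max|y^{(n)}|$ for $i<n$. This forces $y\equiv0$ once $\sum_{i<n}|a_i|t^{n-i}<1$.

For the second lemma we use two published results.

- **Curve selection** [19]. If $0$ is in the closure of a semianalytic set $X\subset\mathbb R^M$, there is a curve $\gamma$, analytic near $0$, with $\gamma(0)=0$ and $\gamma(s)\in X$ for small $s>0$.
- **Khovanskii's bound** [16], [17, Section 3]. There is a computable integer $\operatorname{Kh}(M,r,d)$, which we take nondecreasing in its arguments, with the following property. Let $a_i,b_i$, $1\le i\le r$, be real linear forms on $\mathbb R^M$, and let $\Delta$ be a closed ball on which all $|b_i|<\pi/2$. Consider finitely many real polynomials of degree at most $d$ in $y$, $e^{a_i(y)}$, $\cos b_i(y)$ and $\sin b_i(y)$. Their common zero set in $\Delta$ has at most $\operatorname{Kh}(M,r,d)$ connected components.

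The lemma is an effective Łojasiewicz inequality of the type proved by Gabrielov for Pfaffian functions [14]. We include a short proof for the case that we need.

**Lemma 4.2.** *Let $g_1,\dots,g_J:\mathbb R^M\to\mathbb R$ be analytic. Suppose that their product $g$ is a complex polynomial of degree at most $d$ in $y,e^{\ell_1(y)},\dots,e^{\ell_r(y)}$, where the $\ell_i$ are complex linear forms. Let $X=\{g_1>0,\dots,g_J>0\}$ and suppose that $0\in\overline X\setminus X$. Then there are $c>0$ and points $y\in X$ arbitrarily close to $0$ with*
$$
g(y)\ge c|y|^{q},\qquad q:=2\operatorname{Kh}(2M,r,2d+2).
$$

*Proof.* The function $g$ is positive on $X$ and zero on $\overline X\setminus X$. If a sphere centered at $0$ meets $X$, the maximum of $g$ over its intersection with $\overline X$ is therefore attained in the open set $X$. At such a maximizer,
$$
y_i\,\partial_jg(y)=y_j\,\partial_ig(y)\quad\text{for all } i,j.\tag{4}
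$$
Curve selection gives an analytic $\gamma$ with $\gamma(0)=0$ such that $\gamma(s)$ lies in $X$ and satisfies (4) for small $s>0$.

Put $\rho(y)=\sum_iy_i^2$. Let $a$ and $b$ be the orders of vanishing of $g\circ\gamma$ and $\rho\circ\gamma$ at $0$. Both are finite and positive, and $g(\gamma(s))\ge c|\gamma(s)|^{2a/b}$ for some $c>0$ and all small $s>0$. It remains to bound $a/b$.

Extend $g$, $\rho$ and $\gamma$ holomorphically. Then (4) holds at $\gamma(s)$ for small complex $s$ as well. Let $\Delta\subset\mathbb C^M$ be a closed ball around $0$ on which all $|\operatorname{Im}\ell_i|<\pi/2$. By Sard's theorem, $g$ has arbitrarily small regular values $\varepsilon\ne0$. For such a value, set
$$
\widehat Z=\{y\in\mathbb C^M: g(y)=\varepsilon\text{ and (4) holds}\},\qquad Z=\widehat Z\cap\Delta .
$$
At each point of $\widehat Z$, $d\rho$ is a multiple of $dg$. Hence $\rho$ is constant on each irreducible component of the analytic set $\widehat Z$. Only finitely many of these meet $\Delta$, so $\rho(Z)$ is finite. Its cardinality is then at most the number of connected components of $Z$. Taking real and imaginary parts, we bound this number by $\operatorname{Kh}(2M,r,2d+2)$.

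On a sufficiently small disc around $0$, $\gamma$ takes values in $\Delta$ and $\rho\circ\gamma$ is at most $b$-to-one. For small $\varepsilon\neq0$, the equation $g(\gamma(s))=\varepsilon$ has $a$ distinct roots in that disc, and $\gamma$ maps them into $Z$. Thus $\rho(Z)$ has at least $a/b$ elements, which gives $2a/b\le q$. $\square$

### 4.3 The exact test

Let the flow set have the form
$$
C=\{(x,\omega)\in\mathbb R^n\times W:\ \varphi(x,\omega,\lambda)\},\tag{5}
$$
where $\varphi$ is a Boolean combination of polynomial inequalities with rational coefficients and $\lambda$ is a vector of real parameters.

**Theorem 4.3.** *From $\varphi$ and $v$ one can compute an integer $q$ with the following property. Let $f(x,w)=Ax+Bw$ and $W=\operatorname{conv}\{\omega_1,\dots,\omega_v\}$, and let $\lambda$ be such that the set $C$ in (5) is closed. Then, for every $\xi\in\mathbb R^n$,*
$$
\text{VC-e}(\xi,\mathcal L_W)\iff\text{VC-ae}(\xi,\mathcal L_W)\iff \mathrm T_q(\xi).
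$$
*The integer $q$ does not depend on $A$, $B$, $\omega_1,\dots,\omega_v$, $\lambda$ or $\xi$.*

*Proof.* By Proposition 3.1 and (3), it suffices to find $q$ such that $\mathrm T_q(\xi)$ fails whenever $\xi\notin\mathcal V$. The use of a Łojasiewicz exponent to pass to Taylor polynomials follows [15].

*Step 1: describing the complement of $K$.* Over any real closed field, an open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities [18, Theorem 2.7.2]. For each $d$, consider the following first-order statement about $(\lambda,\omega_1,\dots,\omega_v)$: if $C$ is closed, then the complement of $K$ is a union of $d$ sets of the form
$$
O=\{p_1>0,\dots,p_d>0\},\qquad\deg p_j\le d.\tag{6}
$$
These statements become weaker as $d$ grows. In every real closed field, every parameter value satisfies one of them. By the compactness theorem of first-order logic, a single $d$ works for all parameter values. It can be found by testing $d=1,2,\dots$ with Tarski's decision procedure.

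*Step 2: parametrizing $R_t(\xi)$.* Put $N=nv^2$. By Lemma 4.1 and Carathéodory's theorem, for small $t$ the points of $R_t(\xi)$ are exactly
$$
\Phi_\iota(y)=e^{At}\xi+\sum_{l=0}^n\alpha_l\sum_{k=1}^N\int_{s_{l,k-1}}^{s_{l,k}}e^{As}B\,\omega_{\iota(l,k)}\,ds .
$$
Here $\iota$ ranges over finitely many choices of indices, $s_{l,0}=0$ and $s_{l,N}=t$. The vector $y$ collects $t$, the remaining $s_{l,k}$ and the $\alpha_l$, subject to
$$
t\ge0,\qquad s_{l,k}-s_{l,k-1}\ge0,\qquad\alpha_l\ge0,\qquad\textstyle\sum_l\alpha_l=1.\tag{7}
$$
It has $M=1+(n+1)N$ coordinates, and (7) contains at most $2M$ inequalities. By the Jordan form, $\Phi_\iota$ is a polynomial of degree at most $n+2$ in $y$ and at most $nM$ exponentials of complex linear forms in $y$.

*Step 3: bounding the order of contact.* Suppose that $\xi\notin\mathcal V$. Then there are points of $R_t(\xi)\setminus K$ along a sequence of times $t\downarrow0$. After passing to a subsequence, we may assume the following.

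- The points lie in one set $O$ as in (6) and use one $\iota$.
- Their parameters converge to some $y^*$, whose $t$-coordinate is $0$.
- The same inequalities in (7) are active at all these parameters.

Let $H$ be the affine subspace defined by the active constraints and $\sum_l\alpha_l=1$. It contains $y^*$, and we give it orthonormal coordinates centered at $y^*$.

Let $g_1,\dots,g_J$ be the restrictions to $H$ of the functions $p_j\circ\Phi_\iota$ and of the inactive constraint functions. The latter include $t$, so $y^*\in\overline X\setminus X$ for $X=\{g_1>0,\dots,g_J>0\}$. Their product has degree at most $d':=2M+d^2(n+2)$. Lemma 4.2 therefore applies with
$$
q=2\operatorname{Kh}(2M,\,nM,\,2d'+2).
$$
It gives points $y\in X$ tending to $y^*$ with
$$
\prod_jg_j(y)\ge c|y-y^*|^q\ge c\,t^q,
$$
where $t>0$ is the first coordinate of $y$.

These points satisfy (7), so $x=\Phi_\iota(y)$ belongs to $R_t(\xi)$. All factors are positive at these points and bounded near $y^*$. Hence $p_j(x)\ge c't^q$ for every $j$, with some $c'>0$. At each point of $K$, some $p_j$ is nonpositive. Since the $p_j$ are locally Lipschitz, $\operatorname{dist}(x,K)\ge c''t^q$ for some $c''>0$. By (3), $\mathrm T_q(\xi)$ fails. $\square$

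**Corollary 4.4.** *In the setting of Theorem 4.3, each of the following is equivalent to a quantifier-free semialgebraic condition on $(\xi,\omega,A,B,\omega_1,\dots,\omega_v,\lambda)$, where $\omega\in W$. The condition can be computed from $\varphi$ and $v$.*

*(i) VC-e$(\xi,\mathcal L_W)$, or equivalently VC-ae$(\xi,\mathcal L_W)$.*

*(ii) VC$(\xi,w)$ for all $w\in\mathcal{PC}_W$ with $w(0)=\omega$.*

*Suppose in addition that $D$ and $\Xi_0$ are semialgebraic and that all data are rational. Then $\mathcal B$ is a computable semialgebraic set, and it is decidable whether nontrivial solutions exist for all $\xi\in\Xi_0$ and all $w\in\mathcal L_W$. This question is also decidable for $\mathcal{PC}_W$.*

*Proof.* By Lemma 4.1, $\mathrm T_q$ is a first-order formula in the listed variables, so quantifier elimination gives (i). For (ii), replace each $\omega_i$ by $\omega+\delta(\omega_i-\omega)$, quantify over $\delta\in(0,1]$, and use Proposition 3.1(ii). The remaining claims follow from Proposition 3.2(i) and from the fact that, for a càdlàg input, a nontrivial solution exists exactly when $(\xi,w(0))\in D$ or VC$(\xi,w)$ holds. $\square$

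**Remark 4.1.** The corollary describes all gains, triggering parameters and noise bounds for which flow is guaranteed. With Proposition 3.2(ii), it also reduces completeness exactly to the avoidance of a computable semialgebraic set. We do not claim that this avoidance problem is decidable. The bound on $q$ is very large, and we make no claim of efficiency.

### 4.4 Input sets other than polytopes

The restriction to polytopes cannot be removed, not even for Euclidean balls of dimension two or more.

**Proposition 4.5.** *Let $W$ be compact and convex but not a polytope. There are a linear flow map and a flow set $C=K\times W$, with $K$ defined by one polynomial inequality, for which $\mathcal V$ is not semialgebraic.*

*Proof.* Take constant states $e,\gamma\in\mathbb R$ and $p,r\in\mathbb R^m$, together with
$$
\dot\tau=e,\quad\dot y_1=w,\quad\dot y_2=y_1,\qquad K=\{\tau\,p^\top y_1+r^\top y_2\le\gamma\tau^2\}.
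$$
Start from $e=1$, $\tau=0$ and $y_1=y_2=0$. At time $t$, the left-hand side of the constraint equals $t^2\int_0^1(p+sr)^\top w(t-ts)\,ds$. By Proposition 3.1, this initial state belongs to $\mathcal V$ if and only if
$$
\gamma\ge I(p,r):=\int_0^1\sigma(p+sr)\,ds,\qquad\text{where }\sigma(p):=\max_{\omega\in W}p^\top\omega .
$$
Suppose that $\mathcal V$ is semialgebraic. Then so are $I$ and $\sigma=I(\cdot,0)$. Hence $\sigma$ is $C^2$ on a dense open semialgebraic set, which has finitely many connected components. On this set, $\nabla\sigma(p)\in W$ and $\sigma(p)=p^\top\nabla\sigma(p)$. If the Hessian vanished throughout it, $\nabla\sigma$ would take finitely many values there, and $W$ would be their convex hull.

Thus there are a point $p_0$ of this set and a direction $\nu$ with $c:=\nu^\top\nabla^2\sigma(p_0)\nu\ne0$. By homogeneity of $\sigma$, for $a>0$,
$$
\frac{\partial^2}{\partial\varepsilon^2}I(p_0+\varepsilon\nu,\,ap_0)\Big|_{\varepsilon=0}=c\int_0^1\frac{ds}{1+as}=c\,\frac{\log(1+a)}{a}.
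$$
The left-hand side is semialgebraic in $a$ and the right-hand side is not, a contradiction. $\square$

## 5. Flow sets defined by a dynamic triggering variable

We now allow one component of the flow map to be quadratic. Consider
$$
\dot x=Bw,\qquad\dot\eta=\Psi(x,w),\qquad W=[0,1]^m,\qquad C=\{\eta\ge0\},\tag{8}
$$
where $x\in\mathbb R^n$, $\eta\in\mathbb R$, and $\Psi$ is a quadratic form. The initial state is $(x,\eta)=0$.

Recall that a decision problem is in $\Sigma^0_2$ if it has the form $\exists i\,\forall j\,R$ with $R$ decidable. It is $\Sigma^0_2$-complete if, in addition, every such problem reduces to it by a computable map. In that case neither the problem nor its complement is recursively enumerable.

### 5.1 Encoding integer equations in short trajectories

By the Davis–Putnam–Robinson–Matiyasevich theorem [20], there is an integer polynomial $P_0$ such that the sets
$$
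S_\kappa=\{a_1:\ a\in\mathbb Z^l,\ P_0(\kappa,a)=0\},\qquad\kappa\in\mathbb N,
$$
form the standard enumeration of the recursively enumerable subsets of $\mathbb N$. Deciding whether $S_\kappa$ is finite is $\Sigma^0_2$-complete [21, Chapter IV].

Substitute $a_i=N_{2i}-2N_{2i-1}$ and put $k=2l$ and $\ell(N)=N_2-2N_1$. This gives an integer polynomial $P$ with
$$
S_\kappa=\{\ell(N):\ N\in\mathbb Z^k,\ P(\kappa,N)=0\}.\tag{9}
$$
The set in (9) is unchanged if we require $1<N_1<\dots<N_k$, because each $N_{2i-1}$ can in turn be chosen as large as we wish.

For matrices $A_+,A_-$ and a measurable signal $\sigma:\mathbb R_{\ge0}\to\{+,-\}$, let $\Phi_\sigma(t,s)$ be the transition matrix of $\dot Z=A_{\sigma(t)}Z$.

**Lemma 5.1.** *There are $n$, matrices $A_\pm\in\mathbb Q^{n\times n}$, a vector $c\in\mathbb Q^n$, and a computable map $\kappa\mapsto\zeta_\kappa\in\mathbb N_{>0}^n$ with the following properties.*

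*(a) If $S_\kappa$ is finite, there is $\epsilon>0$ such that $c^\top\Phi_\sigma(t,s)\zeta_\kappa\ge0$ for all $\sigma$ and all $0\le s\le t\le\epsilon$.*

*(b) If $S_\kappa$ is infinite, then for every $T>0$ there is $\sigma$ with $c^\top\Phi_\sigma(T,0)\zeta_\kappa<0$.*

The idea is that the input proposes a list of frequencies, and an integral tests whether an oscillator with these frequencies returns to rest. Defining integers through differential equations goes back to Adler [23]. The rounding argument in Step 2 is in the style of Richardson [22], and the final lifting is standard [24].

*Proof. Step 1: a functional of a scalar input.* Put $r=2k+2$. For $u\in\mathcal L_{[-1,1]}$, let $\chi$ solve $\chi^{(r+1)}=u$ with zero initial data. For $T>0$, set
$$
y(s)=\chi(Ts),\qquad\theta_i=y^{(i)}(1)\quad(0\le i<r).
$$
Let $H_\theta$ be the polynomial of degree at most $2r$ with
$$
H_\theta^{(i)}(0)=0,\quad H_\theta^{(i)}(1)=\theta_i\quad(0\le i<r),\qquad H_\theta^{(r)}(0)=-\theta_0 .
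$$
Its coefficients are rational linear forms in $\theta$. The derivatives of $y-H_\theta$ of order less than $r$ vanish at both $0$ and $1$.

When $\theta_0\neq0$, define $\beta=\theta_1/\theta_0$, $\nu_0=1$, and $\nu_j=\theta_{j+1}/\theta_0$ for $1\le j\le k$. Write $\nu=(\nu_1,\dots,\nu_k)$ and set
$$
Q=\prod_{j=0}^k\Big(\frac{d^2}{ds^2}+\beta^2\nu_j^2\Big),\qquad E=\int_0^1\Big(\frac{Q(y-H_\theta)}{\theta_0}-1\Big)^2ds,\qquad\Gamma=1+\kappa^2+|\nu|^2 .
$$
Fix positive integers $L,d$ such that $|\nabla_\nu P(\kappa,\nu')|^2\le L\Gamma^d$ for all $\kappa$, $\nu$, and $\nu'$ with $|\nu'-\nu|\le1$. Finally, let
$$
\Theta(u,T)=(\beta-6)^2+64L\Gamma^{d+1}E+4P(\kappa,\nu)^2+\frac1{T(1+\ell(\nu)^2)}-1 .
$$

*Step 2: if $S_\kappa$ is finite, then for all small $T$ we have $\Theta\ge0$ whenever it is defined.* Suppose that $\Theta(u,T)<0$. Then each of its four nonnegative terms is less than $1$. In particular, $5<\beta<7$.

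Put $\lambda_j=\beta\nu_j$. Integration by parts gives $\int_0^1e^{\mathrm i\lambda_js}Q(y-H_\theta)\,ds=0$. By the Cauchy–Schwarz inequality, $|\int_0^1e^{\mathrm i\lambda_js}ds|\le\sqrt E$, and hence
$$
2|\sin(\lambda_j/2)|\le|\lambda_j|\sqrt E .
$$
Let $N_j$ be an integer nearest to $\lambda_j/2\pi$. Then $N_0=1$ and
$$
|\lambda_j-2\pi N_j|\le\pi|\sin(\lambda_j/2)|\le11|\nu_j|\sqrt E\qquad(0\le j\le k).
$$
Combining the estimates for $0$ and $j$ gives $2\pi|\nu_j-N_j|\le22|\nu_j|\sqrt E$. Thus $N=(N_1,\dots,N_k)$ satisfies
$$
|\nu-N|^2\le16\,\Gamma E<\frac1{4L\Gamma^d}\le\frac14 .
$$
It follows that $|P(\kappa,N)-P(\kappa,\nu)|<1/2$. Since also $|P(\kappa,\nu)|<1/2$, the integer $P(\kappa,N)$ is zero, so $\ell(N)\in S_\kappa$. Moreover,
$$
1/T<1+\ell(\nu)^2\le1+(|\ell(N)|+2)^2 .
$$
If $S_\kappa$ is finite, this is impossible for all sufficiently small $T$, uniformly in $u$.

*Step 3: if $S_\kappa$ is infinite, then for every $T>0$ some $u$ gives $\Theta<0$.* Choose integers $1=N_0<N_1<\dots<N_k$ with $P(\kappa,N)=0$ and $T(1+\ell(N)^2)\ge2$. Let $Y$ solve
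$$
\prod_{j=0}^k\Big(\frac{d^2}{ds^2}+4\pi^2N_j^2\Big)Y=1,\qquad Y^{(i)}(0)=0\quad(0\le i<r).
$$
The characteristic roots are simple, nonzero, and lie in $2\pi\mathrm i\mathbb Z$. Hence $Y$ has period $1$, and $Y^{(i)}(1)=0$ for $i<r$. Also, $Y^{(r)}(0)=1$.

Put $\theta^*=(1,2\pi,N_1,\dots,N_k,0,\dots,0)\in\mathbb R^r$ and $y=\varepsilon(Y+H_{\theta^*})$. The derivatives of $y$ up to order $r$ vanish at $0$. Thus $y$ is generated by $u(t)=T^{-r-1}y^{(r+1)}(t/T)$, which takes values in $[-1,1]$ on $[0,T]$ for small $\varepsilon>0$. For this input, $\theta=\varepsilon\theta^*$, $\beta=2\pi$, $\nu=N$ and $E=0$. Therefore $\Theta\le(2\pi-6)^2+\tfrac12-1<0$.

*Step 4: realization by two matrices.* Consider the state $z=(\tau,\kappa,\chi_i,g_{ij},e_{ij})$ with
$$
\dot\tau=1,\qquad\dot\kappa=0,\qquad\dot\chi_i=\chi_{i+1}\ \ (0\le i<r),\qquad\dot\chi_r=u,
$$
$$
\dot g_{ij}=\chi_i\chi_j\ \ (0\le i,j\le r),\qquad\dot e_{ij}=\tau^j\chi_i\ \ (0\le i\le r,\ 0\le j\le2r).
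$$
All coordinates except $\kappa$ start at zero. Then $\theta_i=T^i\chi_i(T)$ and
$$
\int_0^1y^{(i)}y^{(j)}ds=T^{i+j-1}g_{ij}(T),\qquad\int_0^1s^jy^{(i)}ds=T^{i-j-1}e_{ij}(T).
$$
Expanding the square in $E$ shows that $(1+\ell(\nu)^2)\Theta$ is a fixed polynomial with rational coefficients in $z$, $1/\tau$ and $1/\chi_0$, evaluated at time $T$. Multiply it by a sufficiently high even power of $\tau\chi_0$. The result is a polynomial $h(z)$ that vanishes when $\tau\chi_0=0$ and otherwise has the sign of $\Theta$.

In Step 3 we may replace $u$ by an input with values $\pm1$. Indeed, such inputs are weak-$*$ dense among the inputs on $[0,T]$. Weak-$*$ convergence implies uniform convergence of the $\chi_i$, and hence convergence of $h(z(T))$.

Give $\tau,\kappa,\chi_i$ weight $1$ and $g_{ij},e_{ij}$ weight $2r+1$. For $u=\pm1$, differentiation along the system does not increase the weighted degree of a polynomial. Let $Z$ be the vector of all products $\prod_i(1+z_i)^{a_i}$ whose weighted degree is at most that of $h$. Its entries form a basis of the polynomials of at most that weighted degree. Consequently, $\dot Z=A_\pm Z$ when $u=\pm1$, and $h=c^\top Z$, with rational $A_\pm$ and $c$. The entries of $\zeta_\kappa:=Z(0)$ are powers of $1+\kappa$. Step 2, applied to shifted signals, gives (a), and Step 3 gives (b). $\square$

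### 5.2 Undecidability of the viability conditions

**Theorem 5.2.** *There are fixed dimensions $n,m$ and a fixed quadratic form $\Psi$ with rational coefficients such that the following holds for (8). For every $B$, the conditions VC-e$(0,\mathcal L_W)$, VC-ae$(0,\mathcal L_W)$ and VC$(0,\mathcal{PC}_W)$ are equivalent. The set of $B\in\mathbb Q^{n\times m}$ for which they hold is $\Sigma^0_2$-complete. In particular, for $D=\emptyset$, no algorithm decides whether a nontrivial solution from the origin exists for every input in either class.*

*Proof.* Multiplying the input by $\delta$ multiplies $\eta$ by $\delta^2$. Hence UC$(0,\delta W)$ is equivalent to UC$(0,W)$ for each $\delta\in(0,1]$. By Proposition 3.1, with $\omega=0$ in part (ii), all three conditions are therefore equivalent to
$$
\exists\epsilon>0:\quad\eta(T)\ge0\ \text{ for all }T\in[0,\epsilon]\text{ and all }w\in\mathcal L_W.\tag{10}
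$$
By (2), it suffices in (10) to consider rational $\epsilon$ and $T$, and step inputs with rational values and switching times. For these, $\eta(T)$ is a computable rational number. Thus (10) is in $\Sigma^0_2$.

For hardness, take the data of Lemma 5.1. Let $m=2n+2$ and write $w=(u_+,u_-,\alpha,\vartheta)$, with $u_\pm\in[0,1]^n$ and $\alpha,\vartheta\in[0,1]$. Define
$$
Bw=A_+u_++A_-u_-+\alpha\zeta_\kappa,\qquad\Psi=\psi+\vartheta^2+2\vartheta\,c^\top x,
$$
where
$$
\psi=|u_++u_--x|^2+(\mathbf 1^\top u_+)(\mathbf 1^\top u_-).
$$
Only one column of $B$ depends on $\kappa$. We show that (10) holds if and only if $S_\kappa$ is finite.

*Suppose that $S_\kappa$ is finite.* Given $w$, let $\sigma(t)=+$ if $|u_+(t)|\ge|u_-(t)|$, and $\sigma(t)=-$ otherwise. Since $u_\pm$ have nonnegative entries,
$$
|u_{-\sigma}|^2\le|u_+||u_-|\le\psi,\qquad |u_++u_--x|^2\le\psi.
$$
We can write $\dot x=A_\sigma x+\alpha\zeta_\kappa+\Delta$ with
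$$
\Delta=A_\sigma(u_++u_--x)+(A_{-\sigma}-A_\sigma)u_{-\sigma},\qquad|\Delta|\le c_1\sqrt\psi .
$$
For $t\le\min\{\epsilon,1\}$, with $\epsilon$ from Lemma 5.1(a), variation of constants gives
$$
c^\top x(t)\ge\int_0^tc^\top\Phi_\sigma(t,s)\Delta(s)\,ds\ge-c_2\int_0^t\sqrt{\psi(s)}\,ds .
$$
The constants $c_1,c_2$ do not depend on $w$. As $\vartheta\ge0$, at time $t$ we have
$$
\vartheta^2+2\vartheta\,c^\top x\ge-\big((c^\top x)^-\big)^2\ge-c_2^2\,t\int_0^t\psi(s)\,ds .
$$
Integrating yields $\eta(T)\ge(1-c_2^2T^2)\int_0^T\psi\ge0$ for all small $T$, uniformly in $w$. This is (10).

*Suppose that $S_\kappa$ is infinite.* The vector $\zeta_\kappa$ has positive entries. Let $T>0$ be small enough that $\Phi_\sigma(t,s)\zeta_\kappa$ has positive entries for all $\sigma$ and all $0\le s\le t\le T$. By Lemma 5.1(b) and continuity, there are $\sigma$ and $s_0\in(0,T)$ with $c^\top\Phi_\sigma(T,s)\zeta_\kappa<0$ for all $s\in[0,s_0]$.

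Let $\alpha=\varepsilon$ on $[0,s_0]$ and $\alpha=0$ afterwards, and define on $[0,T]$
$$
x(t)=\int_0^t\alpha(s)\Phi_\sigma(t,s)\zeta_\kappa\,ds,\qquad u_\sigma=x,\qquad u_{-\sigma}=0,\qquad\vartheta=(c^\top x)^- .
$$
For small $\varepsilon>0$, this input takes values in $W$, and $x$ is the corresponding solution of $\dot x=Bw$. Along it, $\psi=0$ and $c^\top x(T)<0$. Hence $\eta(T)=-\int_0^T\vartheta^2<0$. Since $T$ can be arbitrarily small, (10) fails. $\square$

**Remark 5.1.** Consider any sufficient condition for viability that is certified by a finite object which an algorithm can check, such as a semialgebraic barrier function or a tangency condition of a stated order. The systems that it certifies form a recursively enumerable set. By Theorem 5.2, it must miss some rational systems (8) for which viability holds. The same argument applies to certificates for the failure of viability.

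**Remark 5.2.** The theorem carries over to symmetric noise bounds. Add a constant state $e$ with $e(0)=1$ and substitute $w=(e\mathbf 1+\tilde w)/2$, where $\tilde w\in[-1,1]^m$. The plant remains linear and $\Psi$ remains a quadratic form.

## 6. Conclusions

We studied whether a hybrid system can flow from a given state for every admissible continuous-time input. For linear flows, polytopic input sets and closed semialgebraic flow sets, a tangency condition of computable order answers this question exactly. It leads to decision procedures for measurable and càdlàg inputs, and to an exact description of the states at which solutions can block under measurable inputs. Other compact convex input sets do not admit a semialgebraic test in general. With one quadratic triggering variable, no algorithmic test exists in general. Practical bounds on the order of tangency, and the smallest dimension in which undecidability occurs, remain open.
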